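# The Price of Trading Mean against Variance with Slowly Varying Gaussian Autoregressive Arms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the average reward restless bandit in which $k$ of $d$ independent, identically distributed Gaussian AR(1) arms are played and observed at each step. Kuhn, Mandjes and Nazarathy proposed ranking such arms by $\mu+\theta\nu$, where $\mu$ and $\nu$ are the conditional mean and variance. We determine how far this rule can be improved by tuning. The arms have unit stationary variance, $\varepsilon=1-\varphi^2$ is small, where $\varphi$ is the autocorrelation, and $k/d$ is bounded away from $0$ and $1$. Loss is measured per arm, against a player who sees all states.

With a fixed weight $\theta\ge0$ the loss has exact order $\min\{1,\theta\varepsilon+\theta^{-2}\}$, which is at best $\varepsilon^{2/3}$. If the weight may be chosen afresh at every step from the whole history, and at least two arms are passive, the best loss has exact order $\min\{\varepsilon^{2/3},(d\varepsilon)^{4/5}\}$. Non-decreasing bonuses that are convex in $\nu$, or polynomials in $\nu$ of bounded degree, do not improve this order. A bonus proportional to $\sqrt\nu$ loses only $O(\varepsilon\log^2(1/\varepsilon))$. All bounds are uniform in $d$ and use no mean-field assumption.

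**Keywords:** Restless bandits, partial observability, parametric index, lower bounds, slow fading

## 1. INTRODUCTION

When an arm is seen only while it is played, the decision maker must put a price on the uncertainty that builds up in the meantime. For Gaussian autoregressive arms, which model slowly fading channels [1, 7], the belief about an arm consists of a mean $\mu$ and a variance $\nu$. Is it enough to find the right exchange rate between the two?

Kuhn, Mandjes and Nazarathy [6] introduced the *parametric index* $\mu+\theta\nu$ as a cheap substitute for the Whittle index [13], motivated by numerically computed switching curves that look nearly straight. They tune $\theta$ through a one-armed process, whose link to the original system rests on two conjectures. In their experiments the gain over the myopic policy is substantial when the autocorrelation $\varphi$ is close to one. We ask how much the index still loses in that regime.

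The closest rigorous results concern unrestricted policies with one play per step. For $d$ reflected Brownian arms with step variance $\varepsilon$, Slivkins and Upfal [12] showed that the optimal regret per step is of order $d\varepsilon$ up to logarithms, when states are revealed and $d$ is not too large. Chen, Golrezaei and Bouneffouf [2] gave related bounds for truncated AR(1) arms. These lower bounds apply to every policy, so they do not distinguish between shapes of the bonus. Examples in which all index policies are suboptimal appear in [4, 9], for non-identical arms with finitely many states.

Bonuses that scale like a variance are also used in stationary learning problems. There they can fail to explore enough [5], but with a time-varying weight and randomized actions they give nearly optimal regret [8]. It is therefore natural to ask whether an adaptive weight repairs the parametric index. We know of no earlier bounds on the order of its loss, with either a fixed or an adaptive weight.

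We obtain matching upper and lower bounds in both cases. For small $\varepsilon=1-\varphi^2$ and $k/d$ bounded away from $0$ and $1$, the losses per arm are as follows.

| Bonus | Order of the loss |
|---|---|
| none (myopic) | $1$ |
| $\theta\nu$, best fixed $\theta$ | $\varepsilon^{2/3}$ |
| $\theta_t\nu$, best adaptive $\theta_t$, for $d-k\ge2$ | $\min\{\varepsilon^{2/3},(d\varepsilon)^{4/5}\}$ |
| $4\sqrt{\nu\log(1/\varepsilon)}$ | at most $\varepsilon\log^2(1/\varepsilon)$ |

The third row is the main result. For a fixed number of arms, adaptation raises the exponent from $2/3$ to $4/5$ and no further. Once $d\ge\varepsilon^{-1/6}$, which includes the many-arm regime of [6], it gains at most a constant factor. The last row serves as a benchmark. It carries the confidence bound idea of [2, 12] over to many plays.

Section 2 sets up the model. Section 3 treats fixed weights and Section 4 adaptive ones. Section 5 concludes, and the appendix contains the proofs.

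## 2. MODEL AND FRAMEWORK

The arms are independent stationary processes
$$X_i(t)=\varphi X_i(t-1)+\sqrt\varepsilon\,\xi_i(t),\qquad t\in\mathbb Z,$$
where $\varphi\in(0,1)$, $\varepsilon=1-\varphi^2$, and the innovations $\xi_i(t)$ are independent standard normal variables. Thus $X_i(t)\sim\mathcal N(0,1)$. Any other noise level reduces to this one by rescaling.

The decision maker is told $\boldsymbol X(0)$. At each time $t\ge1$ she activates exactly $k$ arms, indicated by $a_i(t)=1$, and then observes and collects their states. A *policy* may use all past observations and independent randomization. If arm $i$ was last seen $\eta_i(t)\ge1$ steps ago (its *age*), then its belief state is
$$\mu_i(t)=\varphi^{\eta_i(t)}X_i(t-\eta_i(t)),\qquad \nu_i(t)=v_{\eta_i(t)},\qquad v_n:=1-\varphi^{2n}.$$
Note that $1-\varphi^n\le v_n\le n\varepsilon$, and that $v_n\ge n\varepsilon/2$ if $n\varepsilon\le1$. The ages at the successive plays of an arm add up to at most the elapsed time, so
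$$\sum_{t=1}^T a_i(t)\nu_i(t)\le\varepsilon T.\tag{1}$$

Let $X_{(1)}(t)>\dots>X_{(d)}(t)$ be the ordered states. The loss at time $t$ and the *average loss per arm* are
$$D(t):=\sum_{i=1}^kX_{(i)}(t)-\sum_{i=1}^da_i(t)X_i(t),\qquad R(\pi):=\limsup_{T\to\infty}\frac1{dT}\sum_{t=1}^T\mathbb E D(t).$$
The average reward criterion of [6] is then $G^\pi=\mathbb E\sum_{i\le k}X_{(i)}(0)-dR(\pi)$.

**Standing assumptions.** We fix $\delta\in(0,1/2]$ and assume that $\delta\le k/d\le1-\delta$ and $\varepsilon\le\varepsilon_0$. The threshold $\varepsilon_0>0$ and the positive constants $c,C$ depend only on $\delta$ and, where it appears, on the parameter $\kappa$ of Section 4. In particular they do not depend on $d$, $k$ or $\theta$. The constants $c,C$ may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

Let $Y_i(t)$ be the $k$-th largest state among the arms other than $i$. The *margin* of arm $i$ is $Z_i(t):=X_i(t)-Y_i(t)$. It is positive exactly for the $k$ best arms, and it does not depend on the policy.

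**LEMMA 2.1.** *At any time, match the passive arms $i$ with $Z_i>0$ one-to-one with the active arms $j$ with $Z_j<0$. Then $D$ is the sum of $X_i-X_j$ over the matched pairs, and $X_i-X_j\ge\max\{|Z_i|,|Z_j|\}$ for each pair. Consequently*
$$\max\Big\{\sum_i(1-a_i)Z_i^+,\ \sum_ia_iZ_i^-\Big\}\le D\le\|\boldsymbol X\|_1.\tag{2}$$

A play of an arm whose margin is at most $-1$ is called *costly*. By (2), $D(t)$ is at least the number of costly plays at time $t$.

We call a random variable *$(i,t)$-free* if it is a function of the paths of the other arms and of the residuals $X_i(s)-\varphi^{|s-t|}X_i(t)$, $s\in\mathbb Z$. Such variables are jointly independent of $X_i(t)$. Examples are $Y_i(t)$ and
$$\zeta_i(s,t):=Z_i(s)-\varphi^{|s-t|}Z_i(t).$$

**LEMMA 2.2.** *The following hold for $u>0$.*

*(a) Each of $|Y_i(t)|$ and $|X_{(k)}(t)|$ exceeds $u$ with probability at most $Ce^{-u^2/2}$.*

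*(b) If $|s-t|\le n$, then each of $|X_i(s)-X_i(t)|$, $|Z_i(s)-Z_i(t)|$ and $|\zeta_i(s,t)|$ exceeds $u$ with probability at most $Ce^{-cu^2/(n\varepsilon)}$.*

*(c) If $V,B\ge0$ are $(i,t)$-free, then $\mathbb E[V\mathbf 1\{|Z_i(t)|\le B\}]\le\mathbb E[VB]$.*

*(d) If $\mathcal T\subset[s,s+n]$ is a non-empty set of times and $n\varepsilon\le1/2$, then*
$$\mathbb E\Big[\Big(1+\frac{\|\boldsymbol X(s)\|_1}d\Big)\mathbf 1\Big\{\min_{t\in\mathcal T}|Z_i(t)|\le u\Big\}\Big]\le C\Big(u+\sqrt{n\varepsilon\log(1+|\mathcal T|)}\Big).$$

*(e) For $\theta>0$ let $H_i(t,\theta):=(|X_i(t)|-\theta/2)^+$. There is an $(i,t)$-free variable $M_i(t,\theta)\ge0$ with $\mathbb P(M_i(t,\theta)>u)\le2e^{-\theta u}$ such that, under every policy,*
$$|X_i(t)-\mu_i(t)|\le\theta\nu_i(t)+M_i(t,\theta)+H_i(t,\theta).$$

## 3. INDEX POLICIES WITH A FIXED WEIGHT

### 3.1 Loss of the Parametric Index

Let $\pi_\theta$ activate the $k$ arms with the largest values of $\mu_i+\theta\nu_i$, with ties broken arbitrarily.

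**THEOREM 3.1.** *Under the standing assumptions, for every $\theta\ge0$,*
$$R(\pi_\theta)\asymp\min\{1,\ \theta\varepsilon+\theta^{-2}\},$$
*where $0^{-2}=\infty$. Hence $\inf_{\theta\ge0}R(\pi_\theta)\asymp\varepsilon^{2/3}$, and this order is attained exactly when $\theta$ is of order $\varepsilon^{-1/3}$.*

The order of the best weight does not depend on $d$. This agrees with the numerical finding in [6] that one weight serves systems of different sizes.

For comparison, let $\pi^{\rm sd}$ be the policy with index $\mu+4\sqrt{\nu\log(1/\varepsilon)}$.

**PROPOSITION 3.2.** *Under the standing assumptions, $R(\pi^{\rm sd})\le C\varepsilon\log^2(1/\varepsilon)$.*

So almost all of the loss in Theorem 3.1 can be avoided without any extra information. Subtracting the two bounds gives the optimality gap.

**COROLLARY 3.3.** *Under the standing assumptions, $\sup_\pi G^\pi-\sup_{\theta\ge0}G^{\pi_\theta}\asymp d\,\varepsilon^{2/3}$.*

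The upper bounds for fixed and for adaptive weights both use the next inequality. It involves the margins but not the policy's own activation threshold, which is why no mean-field limit is needed.

**LEMMA 3.4.** *Suppose that the arms active at time $t$ have the $k$ largest values of $\mu_i+\theta\nu_i$, where $\theta>0$. With $M_i=M_i(t,\theta)$ and $H_i=H_i(t,\theta)$,*
$$D(t)\le\sum_{i=1}^d\Big(3M_i\mathbf 1\{|Z_i(t)|\le3M_i\}+3H_i+6\theta a_i(t)\nu_i(t)\Big).\tag{3}$$

### 3.2 Contested Blocks

The lower bounds come from periods in which some arms stay slightly below the best $k$. Let $K,r_0,A,\alpha$ be the constants of Lemma 3.5 below, and let $n\ge1$ be an integer such that
$$r:=K\sqrt{n\varepsilon}\le r_0.\tag{4}$$
The *block* starting at $s$ consists of the times $s,\dots,s+2n$. Its *halves* are $(s,s+n]$ and $(s+n,s+2n]$. Within the block we write $\widetilde X_i(t):=\varphi^{-(t-s)}X_i(t)$ and $y:=X_{(k)}(s)$. Given an integer $m\ge1$, the block is *contested* if:

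- **(C1)** $|y|\le A$, and at least $\alpha(d-k-1)$ arms have $X_i(s)\in[y-3,y-2]$. We call these arms *distant*.
- **(C2)** At least $m$ arms have $\widetilde X_i\in[y-6r,y-3r]$ throughout the block.
- **(C3)** At least $k-1+m$ arms have $\widetilde X_i\ge y-2r$ throughout the block, and at most $k-1$ arms have $\widetilde X_i>y+2r$ at some time in it.

This event does not depend on the policy.

**LEMMA 3.5.** *There are constants $K\ge2$, $r_0\in(0,1/6]$ and $A,\alpha>0$, depending only on $\delta$, with the following property. Whenever (4) holds, there is an integer $1\le m\le1+dr$ such that*
$$m\,\mathbb P(\text{the block is contested})\ge c\,dr.$$

We use this $m$ from now on. Arm $j$ is *neglected* at time $t\ge n$ if it is passive throughout $(t-n,t]$ although $\varphi^nX_j(t-n)\ge Y_j(t)-8r$. Let $Q(t)$ be the number of neglected arms. A *reversal* at time $t$ consists of an active arm $i$ and a passive arm $j$ with
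$$\mu_j(t)\ge\mu_i(t)+r/2,\qquad\nu_i(t)\le r^2/2,\qquad\mu_i(t)\le A.\tag{5}$$

**LEMMA 3.6.** *Under every policy:*

*(a) $\mathbb ED(t)\ge c\,r\,\mathbb EQ(t)$.*

*(b) If the block starting at $s\ge0$ is contested and contains no reversal, then $Q(s+n)+Q(s+2n)\ge m$.*

Under $\pi_\theta$ a reversal requires $\theta\ge1/r$. A smaller weight therefore loses order $r^2$ per arm, which accounts for the term $\theta^{-2}$ in Theorem 3.1. The term $\theta\varepsilon$ is the cost of revisiting poor arms about once every $1/(\theta\varepsilon)$ steps.

## 4. ADAPTIVE WEIGHTS

One may hope to use a large weight only when it is needed. We now allow this, and we also allow the shape of the bonus to change.

**DEFINITION 4.1.** *Let $0<\kappa\le1/2$. A function $b:[0,1]\to\mathbb R$ is $\kappa$-superlinear if it is non-decreasing and*
$$\frac{b(v)-b(u)}v\ge\kappa\,\frac{b(u)-b(0)}u\qquad\text{whenever }0<2u\le v\le1.\tag{6}$$
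*A policy belongs to $\Pi_\kappa$ if, almost surely, at every time $t$ there is a $\kappa$-superlinear $b_t$ such that the active arms have the $k$ largest values of $\mu_i(t)+b_t(\nu_i(t))$. It belongs to $\Pi_{\rm lin}$ if one can always take $b_t(\nu)=\theta_t\nu$ with $\theta_t\ge0$.*

The choice of $b_t$ may depend on the entire observed history and may be random.

Every convex non-decreasing function satisfies (6) with $\kappa=1/2$, so $\Pi_{\rm lin}\subset\Pi_\kappa$. Polynomials of degree at most $p$ that are non-decreasing on $[0,1]$ satisfy (6) with $\kappa$ depending only on $p$. Indeed, scaling and equivalence of norms in finite dimension give $\max_{[0,v]}b'\le C_pv^{-1}\int_{v/2}^vb'$.

**THEOREM 4.2.** *Under the standing assumptions, if $d-k\ge2$, then*
$$\inf_{\pi\in\Pi_\kappa}R(\pi)\ \asymp\ \inf_{\pi\in\Pi_{\rm lin}}R(\pi)\ \asymp\ \min\big\{\varepsilon^{2/3},\,(d\varepsilon)^{4/5}\big\}.$$

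The condition $d-k\ge2$ cannot simply be dropped. For $d=2$ the policy $\pi^{\rm sd}$ itself lies in $\Pi_{\rm lin}$, with $\theta_t=4\sqrt{\log(1/\varepsilon)}/(\sqrt{\nu_1}+\sqrt{\nu_2})$.

The theorem follows from Propositions 4.4 and 4.5 below, together with Theorem 3.1, which supplies the upper bound when $d>\varepsilon^{-1/6}$.

### 4.1 Lower Bound

Informally, a loss below order $r^2$ requires reversals. A reversal makes the bonus so steep that every distant arm must have been played within the last $O(r/\varepsilon)$ steps. Such a round of plays costs order one per arm, and it serves all reversals in a period of that length.

What matters is therefore the fraction of these periods that contain contested blocks. Near-ties come in clusters, like the zeros of a Brownian motion, and the fraction is of order $\min\{1,d\sqrt r\}$. The balance
$$r^2=\frac\varepsilon r\min\{1,d\sqrt r\}$$
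gives both exponents. The next lemma provides the control on clustering that the proof needs.

**LEMMA 4.3.** *Assume (4) and $d-k\ge2$. Let $J=\lceil1/r\rceil$, and let $S$ be $m$ times the number of contested blocks among those starting at $s,s+2n,\dots,s+2n(J-1)$. Then*
$$\mathbb ES\ge cd,\qquad\mathbb ES^2\le C\big(d^2+d/\sqrt r\big).$$

**PROPOSITION 4.4.** *If $d-k\ge2$, every $\pi\in\Pi_\kappa$ satisfies $R(\pi)\ge c\min\{\varepsilon^{2/3},(d\varepsilon)^{4/5}\}$.*

### 4.2 A Matching Policy

Suppose that $d\le\varepsilon^{-1/6}$. For this subsection, in place of (4), set
$$r:=(d\varepsilon)^{2/5},\qquad n:=\lceil r/\varepsilon\rceil,\qquad q:=\lceil d/k\rceil,$$
and let $L$ be the least integer with $8^L\ge r^{-1/2}$.

The policy works in cycles, each of which begins with a sweep through all arms. Periodic sweeps were used for strongly dependent Gaussian arms in [3]. Here the gap found by a sweep determines both the weight and the time until the next sweep.

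**Algorithm** (adaptive weight). Start with $s=0$.

1. At times $s+1,\dots,s+q$, take $\theta_t$ so large that an older arm always has a larger index than a younger one.
2. Among the latest observations of the $d$ arms, let $\hat g$ be the difference between the $k$-th and the $(k+1)$-th largest. Let the *level* $\ell$ be the largest integer in $\{1,\dots,L\}$ with $\hat g\ge4^\ell\sqrt r$, or $\ell=0$ if there is none.
3. Use the weight $\theta^{(\ell)}:=1/(8^\ell r)$ up to time $s+8^\ell n$. Replace $s$ by that time and return to Step 1.

**PROPOSITION 4.5.** *If $d\le\varepsilon^{-1/6}$, this policy belongs to $\Pi_{\rm lin}$ and has $R\le C(d\varepsilon)^{4/5}$.*

## 5. CONCLUDING REMARKS

For slowly varying arms, a straight switching curve in the $(\mu,\nu)$ plane loses a polynomial factor in $1/\varepsilon$ compared with the optimal loss. With two or more passive arms this remains so even if the line is redrawn at every step. A slope that is steep enough for the arms close to the boundary is too steep for those far below it. Replacing the variance by the standard deviation removes the polynomial factor at no extra computational cost.

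Our results give orders of magnitude for small $\varepsilon$. We have not optimized the constants, so the bounds do not say which index is better at a given value such as $\varphi=0.9$. We also do not treat $k/d\to0$, and we neither use nor settle the two conjectures of [6].

## APPENDIX

We repeatedly use the following *averaging principle*. Let $(w_u)$ be a probability vector with finite support. If $\sum_uw_u\mathbb ED(s+u)\ge xd$ for all large $s$, then $R\ge x$. This follows by summing over $s$, because $0\le\mathbb ED(t)\le d$.

**Proof of Lemma 2.1.** There are $k$ active arms and $k$ arms with positive margin, so the matching exists and $D$ is the stated sum. A matched pair satisfies $X_i\ge X_{(k)}>X_{(k+1)}\ge X_j$, while $Z_i=X_i-X_{(k+1)}$ and $Z_j=X_j-X_{(k)}$. All assertions follow. □

**Proof of Lemma 2.2.** (a) If either variable exceeds $u$, then at least $k\ge\delta d$ states exceed $u$. If it is below $-u$, then at least $d-k\ge\delta d$ states are below $-u$. Apply Markov's inequality to these counts.

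(b) We use the Maurey–Pisier rotation argument [10]. Choose $\omega\in[0,\pi/2]$ with $\cos\omega=\varphi^{|s-t|}$. Let $G_x=G\cos x+G'\sin x$, where $G,G'$ are independent standard Gaussian vectors. Then $(G_0,G_\omega)$ has the law of $(\boldsymbol X(t),\boldsymbol X(s))$, and the derivative $\dot G_x$ is standard Gaussian and independent of $G_x$.

For smooth $2$-Lipschitz $f$ we have $f(G_\omega)-f(G_0)=\int_0^\omega\nabla f(G_x)\cdot\dot G_x\,dx$. Jensen's inequality gives
$$\mathbb E\,e^{\lambda(f(G_\omega)-f(G_0))}\le e^{2\lambda^2\omega^2},\qquad\lambda\in\mathbb R.$$
By approximation this holds for every $2$-Lipschitz $f$, including $X_i$ and $Z_i$ as functions of $\boldsymbol X$. Since $\omega\le\frac\pi2\sin\omega\le\frac\pi2\sqrt{n\varepsilon}$, the first two bounds follow. The third follows from (a) and
$$|\zeta_i(s,t)|\le|Z_i(s)-Z_i(t)|+\sqrt{n\varepsilon}\,|Z_i(t)|.$$

(c) Condition on $V$, $B$ and $Y_i(t)$. The event confines $X_i(t)$ to an interval of length $2B$, and the standard normal density $\phi$ is below $1/2$. Since also $|x|\phi(x)\le1/2$, the same bound holds with an extra factor $|X_i(t)|$ on the left.

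(d) As $\varphi^n\ge1/2$, the event implies that
$$|Z_i(s)|\le B:=2u+2\max_{t\in\mathcal T}|\zeta_i(t,s)|.$$
The variables $B$ and $|X_j(s)|$, $j\ne i$, are $(i,s)$-free. By (c), the remark ending its proof, and Cauchy–Schwarz, the expectation is at most $2(\mathbb EB^2)^{1/2}$. Part (b) and a union bound give $\mathbb EB^2\le C(u^2+n\varepsilon\log(1+|\mathcal T|))$.

(e) Let $U_\eta:=X_i(t-\eta)-\varphi^\eta X_i(t)$, which has law $\mathcal N(0,v_\eta)$. If the arm has age $\eta$, then
$$X_i(t)-\mu_i(t)=v_\eta X_i(t)-\varphi^\eta U_\eta.\tag{7}$$
The claimed inequality therefore holds with
$$M_i(t,\theta):=\sup_{\eta\ge1}\big(\varphi^\eta|U_\eta|-\theta v_\eta/2\big)^+.$$
By reversibility, $(\varphi^{-\eta}U_\eta)_\eta$ has the law of a standard Brownian motion $W$ sampled at the times $w_\eta=\varphi^{-2\eta}-1$. In this representation the $\eta$-th term of the supremum is $\varphi^{2\eta}(|W(w_\eta)|-\theta w_\eta/2)^+$. The tail bound now follows from the classical formula $\mathbb P(\sup_{w\ge0}(W(w)-\theta w/2)>u)=e^{-\theta u}$ [11]. □

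**Proof of Lemma 3.4.** Let $(i,j)$ be a matched pair, so that $\mu_i+\theta\nu_i\le\mu_j+\theta\nu_j$. Applying Lemma 2.2(e) to both arms gives
$$X_i-X_j\le M_i+M_j+(2\theta\nu_j+H_i+H_j).$$
Thus $X_i-X_j$ is at most three times the largest of the three terms on the right. If the largest is $M_i$, then also $|Z_i|\le3M_i$ by Lemma 2.1, and similarly for $M_j$. Summing over the pairs gives (3). □

**Proof of Lemma 3.5.** By Lemma 2.2(a), choose $A$ with $\mathbb P(|y|\le A)\ge1/2$. Condition on such a value of $y$, on the *pivot* arm that takes it, and on which $k-1$ arms lie above it.

The states of the other arms at time $s$ are then independent normal variables, truncated to $(y,\infty)$ for the *upper* arms and to $(-\infty,y)$ for the *lower* arms. Their densities are at most some $C_1$. They are at least some $c_1\in(0,1)$ on $(y,y+1]$ and $[y-3,y)$ respectively. Set $\alpha:=c_1\delta/4$ and $r_0:=\min\{1/6,\,1/(2C_1+2)\}$.

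Let $W_i$ be the maximum of $|\widetilde X_i(t)-X_i(s)|$ over the block. These variables are independent of each other and of $\boldsymbol X(s)$. The process $\widetilde X_i$ has independent centred Gaussian increments. Since $n\varepsilon\le1/4$, their total variance over the block is $\varphi^{-4n}-1\le4n\varepsilon$. Hence
$$\mathbb P(W_i>u)\le2e^{-K^2u^2/(8r^2)}.$$

Call arm $i$ *wild* if $W_i>\max\{r,|X_i(s)-y|/5\}$, and *tame* otherwise. An arm other than the pivot is wild with probability at most
$$2C_1r\int_{\mathbb R}e^{-K^2\max\{1,|x|/5\}^2/8}\,dx.$$
Fix $K\ge2$ so large that this is at most $\alpha r/40$ and that $\mathbb P(W_i>r)\le1/2$. For a tame arm, the process $\widetilde X_i$ has three properties:

- if it starts at or above $y-r$, it stays at or above $y-2r$;
- if it starts at or below $y+r$, it stays at or below $y+2r$;
- if it starts in $I:=[y-5r,y-4r]$, it stays in $[y-6r,y-3r]$.

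*Case 1: $dr\ge C_2$, for a large constant $C_2$.* The numbers of arms starting in $[y-r,y)$, in $(y,y+r]$ and in $I$ are binomial with means at least $2\alpha dr$. The number of distant arms is binomial with mean at least $4\alpha d$. If $C_2$ is large, Chebyshev's and Markov's inequalities show that each of the following five events has probability at least $0.9$:

- each of the first three counts is at least $\alpha dr$ (three events);
- at least $\alpha d$ arms are distant;
- at most $1+\alpha dr/4\le\alpha dr/2$ arms are wild.

On their intersection the three properties give (C1)–(C3) with $m=\lfloor\alpha dr/2\rfloor\ge\alpha dr/4\ge1$.

*Case 2: $dr<C_2$.* Take $m=1$. For a lower arm $j$, consider the event that all arms are tame and $j$ is the only arm starting in $I$. These $d-k$ events are disjoint, and each implies (C2) and (C3). Each has probability at least
$$\frac{c_1r}2\cdot\frac12\cdot\big(1-(C_1+1)r\big)^d\ge cr.$$
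Given one of them, the other $d-k-1$ lower arms are distant independently, each with probability at least $c_1/2$. So with probability at least $c_1/4$, at least $c_1(d-k-1)/4$ of them are distant, which gives (C1). The block is thus contested with probability at least $c\,dr$. □

**Proof of Lemma 3.6.** (a) Changing the innovations of arm $j$ in $(t-n,t]$ does not change any action up to and including the first play of $j$ in that interval. Hence the event that $j$ is neglected is independent of $X_j(t)-\varphi^nX_j(t-n)$.

This variable is centred normal with variance $v_n\ge r^2/(2K^2)$, so it exceeds $9r$ with probability at least $c$. When it does, a neglected arm is passive with $Z_j(t)\ge r$. Now use (2).

(b) By (C3), $Y_j(t)\le X_{(k)}(t)\le\varphi^{t-s}(y+2r)$ throughout the block. So an arm with $\widetilde X_j\ge y-6r$ throughout the block is neglected at the end of any half in which it is not played. If each arm in (C2) is unplayed in some half, we are done.

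Otherwise some arm $i$ in (C2) is played in the first half and again at a time $t$ in the second. Then
$$\nu_i(t)\le2n\varepsilon\le r^2/2,\qquad\mu_i(t)\le\varphi^{t-s}(y-3r)\le A.$$
At time $t$ only $k-1$ other arms are active. So at least $m$ of the arms that stay at or above $y-2r$ are passive.

If such an arm $j$ had been played in the first half, then $\mu_j(t)\ge\varphi^{t-s}(y-2r)\ge\mu_i(t)+r/2$, which is a reversal. Hence none of these arms was played in the first half, and $Q(s+n)\ge m$. □

**Proof of Theorem 3.1.** *Upper bound.* By (2), $R\le1$ for every policy. For $\theta>0$, take expectations in (3). By Lemma 2.2(c) and (e), the first term has mean at most $9\,\mathbb EM_i^2\le36\theta^{-2}$. Also $H_i\le4|X_i(t)|^3\theta^{-2}$. Together with (1), this gives $R(\pi_\theta)\le C\theta^{-2}+6\theta\varepsilon$.

*Lower bound for $\theta\le\varepsilon^{-1/3}$.* Here $\theta\varepsilon\le\theta^{-2}$, so it suffices to show $R\ge c\min\{1,\theta^{-2}\}$. Put $r_1=\min\{r_0,1/(2\theta)\}$ and $n=\lfloor r_1^2/(K^2\varepsilon)\rfloor$. For small $\varepsilon$ we have $n\ge1$, and the number $r$ in (4) lies in $[r_1/2,r_1]$.

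A reversal would imply $\theta r^2/2\ge\theta(\nu_i-\nu_j)\ge r/2$, which contradicts $\theta r\le1/2$. Lemmas 3.5 and 3.6 therefore give
$$\mathbb ED(s+n)+\mathbb ED(s+2n)\ge c\,dr^2$$
for all $s\ge0$. The averaging principle gives $R\ge cr^2$.

*Lower bound for $\theta>\varepsilon^{-1/3}$.* It suffices to show $R\ge c\min\{1,\theta\varepsilon\}$. The mean index of all arms is at most the mean index of the active arms:
$$\frac1d\sum_i(\mu_i+\theta\nu_i)\le\frac1k\sum_ia_i(\mu_i+\theta\nu_i).$$
Since $\mu_i(t)$ is a conditional expectation of $X_i(t)$, we have $\mathbb E\mu_i=0$ and $\mathbb E|\mu_i|\le1$. With (1) we obtain
$$\frac1{dT}\sum_{t\le T}\sum_i\mathbb E\nu_i(t)\le\frac{1/\theta+\varepsilon}\delta.\tag{8}$$

By Lemma 2.2(a) and the independence of $X_i$ and $Y_i$, there is a constant $p>0$ with $\mathbb P(Z_i(t)\le-2)\ge p$. Let $h=\lceil8(1/\theta+\varepsilon)/(p\delta\varepsilon)\rceil$, so that $h\varepsilon\le C\varepsilon^{1/3}$.

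An age above $h$ implies $\nu_i\ge h\varepsilon/2$. By (8), this has probability at most $p/4$ on average over $i$ and $t\le T$. By Lemma 2.2(b), the probability that $|Z_i(t')-Z_i(t)|>1$ for some $t'\in[t-h,t]$ is at most $Ch\exp(-c\varepsilon^{-1/3})\le p/4$.

Consequently, with average probability at least $p/2-h/T$, arm $i$ has a costly play in $[t-h,t)$. Each costly play is counted for at most $h$ values of $t$. Hence $R\ge p/(2h)\ge c\min\{1,\theta\varepsilon\}$. □

**Proof of Proposition 3.2.** Let $\Lambda=4\sqrt{\log(1/\varepsilon)}$. By (7), $|X_i(t)-\mu_i(t)|\le\Lambda\sqrt{\nu_i(t)}+M_i'$, where
$$M_i'=\big(|X_i(t)|-\Lambda/2\big)^++\sum_{\eta\ge1}\varphi^\eta\big(|U_\eta|/\sqrt{v_\eta}-\Lambda/2\big)^+.$$
We have $\mathbb EM_i'\le e^{-\Lambda^2/8}/(1-\varphi)\le2\varepsilon$. A matched pair satisfies $X_i-X_j\le M_i'+M_j'+2\Lambda\sqrt{\nu_j}$. Arguing as for Lemma 3.4,
$$D(t)\le2\sum_iM_i'+\sum_ja_j\,4\Lambda\sqrt{\nu_j}\,\mathbf 1\{|Z_j|\le4\Lambda\sqrt{\nu_j}\}.$$

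Fix an arm $j$ and a power of two $n\le1/(2\varepsilon)$. Any $n$ consecutive times contain at most one play of $j$ with age in $[n,2n)$. By Lemma 2.2(d) with $u=4\Lambda\sqrt{2n\varepsilon}$, its expected contribution to the last sum is at most $Cu^2$. This is $C\Lambda^2\varepsilon$ per unit of time, and there are at most $C\log(1/\varepsilon)$ values of $n$.

The remaining plays have age above $1/(2\varepsilon)$ and contribute at most $8\Lambda\varepsilon$ per unit of time. Adding up proves the bound. □

**Proof of Lemma 4.3.** The first bound follows from Lemma 3.5. For the second, let $N(t)$ be the number of arms with $|Z_i(t)|\le6r$. By (C2), $N(t)\ge m$ if a contested block starts at $t$. By Lemma 2.2(c), $\mathbb EN(t)\le6dr$.

Let $t'=t+h$, where $h=2n\ell$ and $1\le\ell\le J$. Then $h\varepsilon\le r$, so $\varphi^h\ge1/2$ and $w:=v_h\ge\ell r^2/K^2$. We bound
$$P_{ij}:=\mathbb P\big(|Z_i(t)|\le6r,\ |Z_j(t')|\le6r\big).$$

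Condition on the paths of all arms other than $j$, and on the path of $j$ up to time $t$. This determines $Z_i(t)$ and $Y_j(t')$, while $X_j(t')\sim\mathcal N(\varphi^hX_j(t),w)$. Since $r^2\le K^2w$, the conditional probability that $|Z_j(t')|\le6r$ is at most
$$\frac{Cr}{\sqrt w}\exp\Big(-\frac{(\varphi^hX_j(t)-Y_j(t'))^2}{4w}\Big).\tag{9}$$
In particular $P_{jj}\le Cr^2/\sqrt w$.

Now let $i\ne j$. Let $I$ be the closed interval between the $k$-th and the $(k-1)$-th largest state at time $t'$ among the other $d-2$ arms. Its lower end exists because $k\le d-2$, and its upper end is $+\infty$ if $k=1$.

We have $Y_j(t')\in I$. So (9) can only increase if the difference in the exponent is replaced by $\operatorname{dist}(\varphi^hX_j(t),I)$. The resulting expression does not involve arm $i$, and Lemma 2.2(c) gives
$$P_{ij}\le\frac{Cr^2}{\sqrt w}\,\mathbb E\exp\Big(-\frac{\operatorname{dist}(\varphi^hX_j(t),I)^2}{4w}\Big).$$
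The variable $\varphi^hX_j(t)$ is independent of $I$ and has density at most $2\phi$. By exchangeability, an independent standard normal variable falls in $I$ with probability $1/(d-1)$. The last expectation is therefore at most $2/(d-1)+C\sqrt w$.

Summing over $i$ and $j$ gives $\mathbb E[N(t)N(t')]\le C(d^2r^2+dr/\sqrt\ell)$. Since $m\le1+dr$ and $J\le2/r$,
$$\mathbb ES^2\le6Jm\,dr+CJ\sum_{\ell=1}^J\Big(d^2r^2+\frac{dr}{\sqrt\ell}\Big)\le C\Big(d^2+\frac d{\sqrt r}\Big).\qquad\square$$

**Proof of Proposition 4.4.** Put $r_1=\min\{\varepsilon^{1/3},(d\varepsilon)^{2/5}\}$ and $n=\lfloor r_1^2/(K^2\varepsilon)\rfloor$. Since $\varepsilon^{2/5}\le r_1\le\varepsilon^{1/3}$, condition (4) holds for small $\varepsilon$, with $r\in[r_1/2,r_1]$. We show that $R\ge cr^2$.

Fix a large $s$ and consider the $J$ blocks of Lemma 4.3. Let $\mathcal R$ be the event that one of them is contested and contains a reversal. Set
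$$p:=\frac{(\mathbb ES)^2}{4\,\mathbb ES^2}\ge c\min\{1,d\sqrt r\}.$$

*Case 1: $\mathbb P(\mathcal R)\le p$.* By Cauchy–Schwarz, $\mathbb E[S\mathbf 1_{\mathcal R}]\le\mathbb ES/2$. Outside $\mathcal R$, Lemma 3.6(b) gives $\sum_{u=1}^{2J}Q(s+un)\ge S$. By Lemma 3.6(a),
$$\frac1{2J}\sum_{u=1}^{2J}\mathbb ED(s+un)\ge\frac{c\,r\,\mathbb ES}J\ge c\,dr^2.\tag{10}$$

*Case 2: $\mathbb P(\mathcal R)>p$.* Put
$$\theta=\frac\kappa{2r},\qquad C_3=\frac{4A+10}\kappa,\qquad h=\Big\lceil\frac{2C_3r}\varepsilon\Big\rceil.$$
Let $\mathcal W$ be the set of times in $[s-h,s+2nJ]$, so that $|\mathcal W|\le Cr/\varepsilon$.

Call arm $j$ *calm* if $X_j$ and $Z_j$ each vary by at most $1$ over $\mathcal W$, and if $M_j(t,\theta)\le1$ and $H_j(t,\theta)=0$ for all $t\in\mathcal W$. By Lemma 2.2(b), (e) and a union bound, an arm fails to be calm with probability at most $C\varepsilon^{-2}e^{-c/r}\le\varepsilon$.

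On $\mathcal R$, take a contested block with a reversal at time $t$, and let $i$ be the active arm of that reversal. By (5) and monotonicity, $b_t(\nu_i)-b_t(0)\ge r/2$, while $\nu_i\le r^2/2$. Hence (6) yields
$$b_t(v)-b_t(\nu_i)\ge\kappa v/r=2\theta v\qquad\text{for }r^2\le v\le1.\tag{11}$$

Let $j$ be any calm distant arm of this block. We claim that $j$ is played in $[t-h,t]$. This is clear if $j$ is active at $t$, so suppose that it is passive.

If $\nu_j\ge r^2$, then comparing the indices of $j$ and $i$ and using (11) gives $\mu_j+2\theta\nu_j\le\mu_i\le A$. On the other hand, Lemma 2.2(e), calmness and (C1) give
$$\mu_j\ge X_j(t)-1-\theta\nu_j\ge-A-5-\theta\nu_j.$$
Together these imply $\nu_j\le C_3r$. The same bound holds trivially if $\nu_j<r^2$. Since $v_h\ge h\varepsilon/2\ge C_3r$, the age of $j$ is at most $h$, which proves the claim.

The margin of $j$ is at most $-2$ at the start of the block, so by calmness this play is costly. There are at least $\alpha(d-k-1)\ge\alpha\delta d/2$ distant arms. Using $p\ge c\sqrt r$, we get for small $\varepsilon$
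$$\sum_{t\in\mathcal W}\mathbb ED(t)\ge\frac{\alpha\delta d}2\,p-d\varepsilon\ge c\,dp.$$
By the choice of $r_1$,
$$\frac1{|\mathcal W|}\sum_{t\in\mathcal W}\mathbb ED(t)\ge c\,d\min\Big\{\frac\varepsilon r,\frac{d\varepsilon}{\sqrt r}\Big\}\ge c\,dr^2.\tag{12}$$

For every large $s$, either (10) or (12) holds. So the mean of their left-hand sides is always at least $c\,dr^2$, and the averaging principle completes the proof. □

**Proof of Proposition 4.5.** Distinct ages give distinct variances, so a finite weight suffices in Step 1 and the policy is in $\Pi_{\rm lin}$. Step 1 plays every arm. Indeed, an arm that was missed would outrank all arms already played in the sweep, so $qk\ge d$ distinct other arms would be played, which is impossible.

We will use the following facts, valid for small $\varepsilon$:
$$\varepsilon^{2/5}\le r\le\varepsilon^{1/3},\qquad q<n,\qquad r\le n\varepsilon\le2r,\qquad8^Ln\varepsilon\le16\sqrt r\le\tfrac12.$$
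We show that the loss per unit of time is at most $Cdr^2$.

*Irregular cycles.* Call a multiple $s$ of $n$ *regular* if every arm satisfies

- $|X_i(t)-X_i(s)|\le\sqrt r/4$ for $s\le t\le s+q$, and
- $|X_i(t)-X_i(s)|\le1$ for $s-8^Ln\le t\le s$.

By Lemma 2.2(b) and a union bound, $s$ is irregular with probability at most $\varepsilon^5$. A given time can belong to a cycle with one of at most $8^L\le1/\varepsilon$ starting points. So it lies in a cycle with an irregular start with probability at most $\varepsilon^4$. Since $\mathbb ED(t)^2\le d^2$, such cycles contribute at most $d\varepsilon^2$ per unit of time.

From now on we count only cycles with a regular start $s$. The true gap
$$g(s):=X_{(k)}(s)-X_{(k+1)}(s)=\min_i|Z_i(s)|$$
then differs from $\hat g$ by at most $\sqrt r/2$. For a cycle of level $\ell$ it follows that
$$g(s)\le5\cdot4^\ell\sqrt r\quad\text{if }\ell<L,\qquad\quad g(s)\ge4^\ell\sqrt r/2\quad\text{if }\ell\ge1.\tag{13}$$
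We bound the loss in Step 1 by (2), and the loss in Step 3 by (3).

*Sweeps and variance terms.* After the sweep, the ages at the plays of one arm during the cycle add up to at most $8^\ell n$. So the terms $6\theta^{(\ell)}a_i\nu_i$ in (3) add up to at most $12$ per arm. By regularity, these terms and the sweep together cost at most $C(d+\|\boldsymbol X(s_0)\|_1)$, for every $s_0\in[s-8^Ln,s]$.

Fix $\ell$ and split the non-negative multiples of $n$ into consecutive groups of size $8^\ell$. At most one cycle of level $\ell$ starts in each group. For $\ell<L$, apply the first inequality in (13) and Lemma 2.2(d), with $\mathcal T$ the group and $s_0$ its first element, and sum over the arms. The expected cost per group is at most
$$Cd^2\Big(4^\ell\sqrt r+\sqrt{8^\ell r(\ell+1)}\Big)\le Cd^2\,4^\ell\sqrt r.$$
For $\ell=L$ it is at most $Cd$. Dividing by the duration $8^\ell n$ of a group and summing over the levels gives
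$$\sum_{\ell<L}\frac{Cd^2\sqrt r}{2^\ell n}+\frac{Cd}{8^Ln}\le\frac{Cd^2\varepsilon}{\sqrt r}=Cdr^2$$
per unit of time.

*The terms $H_i$.* Every weight in Step 3 is at least $1/(8\sqrt r)$. Since $H_i(t,\theta)\le16|X_i(t)|^5\theta^{-4}$, these terms contribute at most $Cdr^2$.

*The terms $M_i$.* Fix $i$ and $t$, and write $M^{(\ell)}=M_i(t,\theta^{(\ell)})$. By Lemma 2.2(c) and (e), level $0$ contributes at most $9\,\mathbb E(M^{(0)})^2\le36r^2$.

Suppose that $t$ lies in a cycle of level $\ell\ge1$ with start $s$, and that $|Z_i(t)|\le3M^{(\ell)}$. Then $|Z_i(s)|\le3M^{(\ell)}+|\zeta_i(s,t)|$. By the second inequality in (13), the event
$$F_\ell:=\Big\{3M^{(\ell)}+\max_{s'}|\zeta_i(s',t)|\ge4^\ell\sqrt r/2\Big\}$$
occurs, where $s'$ ranges over the $8^\ell$ multiples of $n$ in $[t-8^\ell n,t)$. The indicator of $F_\ell$ is $(i,t)$-free.

Because $8^{\ell-1}<r^{-1/2}$, we have $\theta^{(\ell)}4^\ell\sqrt r\ge4^\ell/8$. Lemma 2.2(b) and (e) then give $\mathbb P(F_\ell)\le C8^\ell e^{-c2^\ell}$. By Lemma 2.2(c) and Cauchy–Schwarz, level $\ell$ contributes at most
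$$9\,\mathbb E\big[(M^{(\ell)})^2\mathbf 1_{F_\ell}\big]\le C(8^\ell r)^2\,8^{\ell/2}e^{-c2^\ell}.$$
The sum over $\ell$ is at most $Cr^2$ for each arm.

Adding the four contributions gives $R\le Cr^2=C(d\varepsilon)^{4/5}$. □
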